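# On the Equivalence of Program Optimisation, Standardisation, and Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the main criteria of inductive inference can be characterised without reference to data, in terms of program transformations alone. A class of recursive functions is *behaviourally correctly learnable* if and only if some algorithm replaces all but finitely many programs of each function in the class by smaller equivalent ones. No minimum saving is demanded, and both the class and the Gödel numbering are arbitrary. The same classes arise if programs are to be *accelerated* instead of shortened.

Likewise, a class is *explanatorily learnable* if and only if almost all programs of each member can be *standardised* with one shot. This remains true relative to every oracle. Allowing $n$ shots gives exactly the classes learnable by a *team* of $n$ machines. The last result also holds for languages learnt from text, when the standardiser receives programs for texts. Moreover, every $n$-shot standardisable class of r.e. languages is learnable by a team of $n$ machines, and $n$ is optimal.

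## 1. Introduction

An unknown function or language can be presented to an algorithm in two ways. A *learner* receives growing amounts of data and has to arrive at a program for the target. In *explanatory learning* (see Gold [16]) its hypotheses must converge to one correct program. In *behaviourally correct learning* (see Bārzdiņš [5], Case and Smith [11]) almost all of them must be correct. A *standardiser* receives some program for the target and has to arrive at a canonical one. Standardisers were introduced by Kinber [19] and by Freivald and Wiehagen [13] in order to find out whether a program is more useful than the data it produces.

The answers obtained so far do not match the two models exactly. Standardisation and learning were separated in [13, 19], and further connections were found by Freivalds, Kinber, and Wiehagen [14]. Jain and Sharma [18] characterised language learning by imposing a continuity condition on the standardiser. Hoyrup and Rojas [17] proved that, for many tasks whose answer depends only on the target, a program is worth as much as the data *together with a bound on the size of a program*. A related result for promise problems appears in Barak et al. [4].

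Gao, Jain, Stephan, and Zeugmann [15] counted the guesses, or *shots*, of a standardiser and asked how much learnability they guarantee. One shot yields explanatory learning. Two shots do so for one-one r.e. classes, but for r.e. classes in general they do not even yield behaviourally correct learning.

The main problem studied here is to determine the *exact* learning power of algorithms that transform programs. It has a clean solution once such an algorithm is granted what every learner is granted, namely finitely many errors per target. The solution covers more than standardisers. It also covers *optimisers*, which merely make programs smaller or faster and may return different results for equivalent inputs. Table 1 lists the equivalences obtained. The first five rows concern arbitrary classes of recursive functions, and the last one arbitrary classes of r.e. languages.

| Almost all programs can be | Shots | Equivalent learning criterion |
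|---|---|---|
| shortened by any amount | 1 | BC (Thm 3) |
| accelerated | 1 | BC (Thm 3) |
| compressed sublinearly, in a Kolmogorov numbering | $n$ | BC, team of $n$ (Thm 6) |
| standardised | $n$ | Ex, team of $n$ (Thm 5) |
| standardised with oracle $A$ | 1 | Ex$[A]$ (Thm 7) |
| standardised, for each recursive text | $n$ | Ex from text, team of $n$ (Thm 5) |

Table 1: Summary of main results

The first row is a form of Occam's razor, with its converse, for Gold's model. In the PAC versions (see Blumer et al. [8], Board and Pitt [9]) the algorithm compresses a sample. Here it receives source code, which it may exploit in any way, and which the learner never sees.

Our starting point is a device of Hoyrup and Rojas [17, Lemma 3.1 and Theorem 3.3]: a self-referential program imitates one set until a given machine responds, and then switches to another. For optimisers this does not suffice, because the responses to different programs need not agree. We therefore run many such programs, wait for responses to coincide, and only then decide which program switches to which set. Acceleration needs a different argument, in which programs watch their own accelerated versions, in the spirit of Blum [7].

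Section 2 fixes the notation and Section 3 defines the models. Section 4 contains the results, and Section 5 some open problems.

## 2. Preliminaries

Unexplained notation follows Rogers [22]. Let $\mathcal R$ be the set of all recursive functions and $K$ the halting problem. We fix an arbitrary Gödel numbering $\varphi$ with a Blum complexity measure $\Phi$. The domain of $\varphi_e$ is $W_e$, and $W_{e,s}$ is the finite part of it enumerated within $s$ steps. We write $f[s]$ for $f(0),\dots,f(s-1)$ and $\langle\cdot,\cdot\rangle$ for Cantor's pairing function, and put $\max\emptyset=0$. *Almost all* means all but finitely many. An *order function* is a nondecreasing unbounded recursive function.

Programs are compared as numbers. This covers the usual size measures, since listing the programs by size gives another Gödel numbering.

Languages and functions will often be treated together. In the *language case* let $X_e=W_e$. In the *function case* let $X_e$ be the graph of $\varphi_e$, and identify functions with their graphs. A *program for* $L$ is an $e$ with $X_e=L$; in the language case it is also called a *grammar*. In the function case, a program instructed to enumerate a set of pairs outputs, on input $x$, the first $y$ for which $\langle x,y\rangle$ is enumerated. So if it enumerates the graph of $f$, it is a program for $f$.

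The numbering $\varphi$ is a *Kolmogorov numbering* if every effective numbering of partial recursive functions has a linearly bounded recursive translation into $\varphi$. The translation can then be chosen one-one (see Schnorr [23]).

By the operator recursion theorem (see Case [10]), we may give effective instructions to distinct programs $t(0),t(1),\dots$, where $t\in\mathcal R$ and the instructions refer to $t$. We call this *reserving* programs. In a Kolmogorov numbering one can have $t(y)=O(y)$. Indeed, take a one-one linearly bounded $\pi\in\mathcal R$ with $\varphi_{\pi(2^a(2y+1))}(x)=\varphi_a(\langle y,x\rangle)$, put $t(y)=\pi(2^a(2y+1))$, and choose $a$ by Kleene's recursion theorem.

## 3. Learnability

A *text* for $L$ is a mapping $T\colon\mathbb N\to\mathbb N\cup\{\#\}$ such that $\mathrm{content}(T)$, the set of numbers in its range, equals $L$. An *inductive inference machine* (IIM) is a recursive mapping from finite sequences to numbers.

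**Definition 1.** *Let $\mathcal L$ be a class of r.e. languages or of recursive functions.*

1. *An IIM $M$* behaviourally correctly (BC) learns *$\mathcal L$ if, for all $L\in\mathcal L$ and all texts $T$ for $L$, the hypothesis $M(T[s])$ is a program for $L$ for almost all $s$.*
2. *It* explanatorily (Ex) learns *$\mathcal L$ if, in addition, each of these sequences of hypotheses converges.*
3. *The class is Ex (BC) learnable by a* team of $n$ machines *if it is a union of $n$ Ex (BC) learnable classes.*

For functions, one may equivalently feed the learner with the segments $f[s]$. Ex$[A]$ refers to learners with oracle $A$. For functions, the power of teams grows strictly with $n$ (see Smith [24]), and a team of $n$ machines is equivalent to one probabilistic machine with success probability above $1/(n+1)$ (see Pitt [20]).

A partial recursive $P$ *predicts* $f$ if $P(f[x])=f(x)$ for almost all $x$. A class $\mathcal C\subseteq\mathcal R$ is BC learnable iff one $P$ predicts all its members (see Podnieks [21]). Indeed, a learner $M$ gives the predictions $\varphi_{M(f[x])}(x)$, and a predictor gives the hypothesis which extends $f[s]$ by repeated prediction.

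An *$n$-shot machine* $F$ is an algorithm which, on input $e$, issues at most $n$ guesses in the course of a possibly infinite computation. We write $F(e)$ for its last guess, if there is one. The 1-shot machines are just the partial recursive functions.

**Definition 2.** *Let $F$ be an $n$-shot machine and $\mathcal L$ a class as above.*

1. *$F$* shortens *$\mathcal L$ if, for every $L\in\mathcal L$ and almost all programs $e$ for $L$, the value $F(e)$ is a program for $L$ with $F(e)<e$. If the inequality is replaced by $F(e)\le g(e)$, then $F$* $g$-compresses *$\mathcal L$.*
2. *$F$* accelerates *$\mathcal C\subseteq\mathcal R$ if for every $f\in\mathcal C$ there is an $h\in\mathcal R$ such that, for almost all programs $e$ for $f$, the value $F(e)$ is a program for $f$ with $\Phi_{F(e)}(x)\le h(\max\{e,x\})$ for all $x$.*
3. *$F$* almost standardises *$\mathcal L$ if every $L\in\mathcal L$ has a program $v$ such that $F(e)=v$ for almost all programs $e$ for $L$.*
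4. *$F$* almost standardises *a class $\mathcal L$ of languages* from generators *if every $L\in\mathcal L$ has a grammar $v$ such that, for each recursive text $T$ for $L$, we have $F(e)=v$ for almost all programs $e$ for the function $T$.*

The finitely many programs of a target on which the requirement fails are called its *exceptions*. On these, and on programs for objects outside the class, $F$ may do anything. Item 3 without exceptions is the *$n$-shot standardisability* of [15].

Item 2 says that, however slow $e$ is, the new program runs within $h(x)$ on all inputs $x\ge e$. The machine $F$ need not know $h$.

## 4. Optimisability and Standardisability

We begin with an example which shows the effect of allowing exceptions.

**Example 1.** The functions with finitely many non-zero values form an r.e. class which is not finitely learnable. By [15, Corollary 1], it has no 1-shot standardiser. It is, however, almost standardised by mapping $e$ to a canonical program for the table of the non-zero values in $\varphi_e[e]$.

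This machine just runs its input and learns from the results. We shall see that no transformation of almost all programs can do better.

**Theorem 1.** *Let $\mathcal L$ be any class of r.e. languages or of recursive functions. If a partial recursive function $F$ shortens $\mathcal L$, then $\mathcal L$ is BC learnable.*

*Proof.* Let $F_k(e)$ be the first term of $e,F(e),F(F(e)),\dots$ which is at most $k$. This is partial recursive in $k$ and $e$. Call $k$ *large* for $L\in\mathcal L$ if it exceeds all exceptions of $L$. For such $k$, the function $F_k$ maps *every* program for $L$ to a program for $L$ in $\{0,\dots,k\}$.

For each pair $(k,i)$ with $i\le k$, reserve a *squad* of $k(k+1)+1$ programs. Its members enumerate $X_i$ in step. The squad *fires* as soon as $k+1$ members $p_0,\dots,p_k$ are seen to have a common value $v$ under $F_k$. Let $D$ be the finite set enumerated up to then. From this moment $p_j$ enumerates $X_j$ instead of $X_i$, so altogether it enumerates $D\cup X_j$. The other members stop.

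Let $k$ be large for $L$, and let $j\le k$ be a program for $L$. Then the following holds.

(a) *The squad $(k,j)$ fires, and its set $D$ is contained in $L$.* If it never fired, all its members would be programs for $L$. Then $F_k$ would map them into $\{0,\dots,k\}$, and $k+1$ of them would receive the same value, a contradiction. Clearly $D\subseteq X_j=L$.

(b) *If any squad $(k,i)$ fires with $D\subseteq L$, then its value $v$ is a program for $L$.* Indeed, its member $p_j$ enumerates $D\cup X_j=L$, and $v=F_k(p_j)$.

On input $\sigma$, the learner considers the squads $(k,i)$ with $k\le|\sigma|$ which fire within $|\sigma|$ stages and satisfy $D\subseteq\mathrm{content}(\sigma)$. It outputs the value of one with the greatest $k$, or $0$ if there is none. On any text for $L\in\mathcal L$, this $k$ tends to infinity by (a). So almost all hypotheses are correct by (b). ∎

Accelerated programs may all be different, so the next proof cannot rely on coincidences. Instead, it uses the time bound to check the accelerated programs against each other on finite intervals.

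**Theorem 2.** *If a partial recursive function $F$ accelerates $\mathcal C\subseteq\mathcal R$, then $\mathcal C$ is BC learnable.*

*Proof.* For each triple $(k,i,w)$ with $i,w\le k$, reserve a squad of programs $p_0,\dots,p_k$, and let them follow Algorithm 1. Here $i$ is a guess at the target and $w$ a guess at its time bound.

> **Algorithm 1: The squad $(k,i,w)$**
>
> (i) All members copy $\varphi_i(0),\varphi_i(1),\dots$ in this order, while $F(p_0),\dots,F(p_k)$ are computed in parallel. The step ends when at least $k$ values have been copied and all $v_j=F(p_j)$ are defined. Let $a(k,i,w)$ be the number of values copied.
>
> (ii) Wait until $a(k+1,i,w)$ is defined, and put $I=\{x: a(k,i,w)\le x<a(k+1,i,w)\}$. Wait until $\varphi_i(x)$ and $\varphi_w(\max\{p_j,x\})$ converge for all $x\in I$ and $j\le k$. The members define no new values in this step.
>
> (iii) Test whether $\Phi_{v_j}(x)\le\varphi_w(\max\{p_j,x\})$ and $\varphi_{v_j}(x)=\varphi_i(x)$ for all $x\in I$ and $j\le k$. If not, all members go on copying $\varphi_i$ forever. If so, the squad *passes*, and each $p_j$ copies $\varphi_j$ on all arguments $x\ge a(k,i,w)$.

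The test in (iii) is decidable. On input $f[x]$, the predictor $P$ searches for a squad $(k,i,w)$ which passes, whose interval $I$ contains $x$, and whose values copied in (i) agree with $f[x]$. It then outputs $\varphi_i(x)$.

Let $f=\varphi_j\in\mathcal C$, and let $h=\varphi_w$ be a time bound for $f$ as in Definition 2. Choose $k_0\ge j,w$ such that no squad with first component $k\ge k_0$ contains an exception of $f$.

First we show that the search succeeds for almost all $x$. Let $k\ge k_0$. The squad $(k,j,w)$ completes (i), for otherwise all its members would compute $f$, and $F$ would be defined on them. The same holds for $k+1$, so the squad completes (ii). If it failed the test, all its members would again compute $f$. Their images under $F$ would then compute $f$ within the time bound, so the test could not have failed. Hence the squad passes. As $a(k,j,w)\ge k$, the intervals of these squads cover all $x\ge a(k_0,j,w)$.

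Next we show that almost all predictions are correct. The squads with $k<k_0$ are finite in number and have finite intervals. So for almost all $x$, the squad $(k,i,w')$ found by $P$ has $k\ge k_0$. Its member $p_j$ agrees with $f$ on the values copied in (i) and follows $\varphi_j=f$ afterwards. Thus $p_j$ is a program for $f$, and so is $v_j$. The test now gives $\varphi_i(x)=\varphi_{v_j}(x)=f(x)$.

Hence $P$ predicts every $f\in\mathcal C$. ∎

We can now state the first main result.

**Theorem 3.** *For every class $\mathcal C\subseteq\mathcal R$ the following are equivalent.*

1. *$\mathcal C$ is BC learnable.*
2. *Some partial recursive function shortens $\mathcal C$.*
3. *Some partial recursive function accelerates $\mathcal C$.*
4. *For every order function $g$ there is a partial recursive $F$ which both $g$-compresses and accelerates $\mathcal C$, and for which $F(e)$ depends only on the sequence $\varphi_e[g(e)]$.*

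*Proof.* Theorems 1 and 2 show that each of (2) and (3) implies (1). Taking $g(e)=\lfloor e/2\rfloor$ shows that (4) implies both.

Assume that $M$ BC learns $\mathcal C$. On input $e$, compute $\varphi_e[g(e)]$. Output $M(\varphi_e[s])$ for the greatest $s\le g(e)$ with $M(\varphi_e[s])\le g(e)$, or $0$ if there is no such $s$.

Let $f\in\mathcal C$, and let $M(f[s])$ be correct for all $s\ge s_0$. As $e$ runs through the programs for $f$, the chosen $s$ tends to infinity. So $F$ $g$-compresses $\mathcal C$. The function
$$h(z)=\max\{\Phi_{M(f[s])}(x): s_0\le s\le g(z),\ x\le z\}$$
is recursive and serves as the time bound for $f$. ∎

**Remark.** Theorem 3 has consequences in which learning is not mentioned. If the programs of a class can be shortened at all, they can be shortened to any prescribed slowly growing size. They can be shortened iff they can be accelerated. In both cases it suffices to know the size of the input program and to run it. On the other hand, since the team hierarchy is strict, there are two classes which can be shortened while their union cannot.

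For grammars, the converse of Theorem 1 fails. If $A\subset B$, then (a) and (b) in its proof would give a common grammar for $A$ and $B$. So no partial recursive function shortens $\{A,B\}$. This is why Theorem 5 below uses generators.

In Definition 2 the bound $h(x)$ holds from the input $x=e$ onwards. One may ask whether a purely asymptotic bound would do in Theorem 2. It would not, even without exceptions.

**Theorem 4.** *There are a class $\mathcal C\subseteq\mathcal R$ which is not BC learnable and an $F\in\mathcal R$ with the following property. For every $f\in\mathcal C$ there is an $h\in\mathcal R$ such that, for all programs $e$ for $f$, we have $\varphi_{F(e)}=f$ and $\Phi_{F(e)}(x)\le h(x)$ for almost all $x$.*

*Proof.* Let $P_0,P_1,\dots$ list all partial recursive predictors. We construct $\mathcal C=\{f_d:d\in\mathbb N\}$ such that $f_d(0)=d$ and $P_d$ does not predict $f_d$.

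The construction for $d$ runs in *phases*. Each phase starts with a finite sequence $\sigma$, the first one with the one-term sequence $d$. It works with $u=\sigma0^\infty$ and goes through the stages $x=|\sigma|,|\sigma|+1,\dots$. Stage $x$ defines a set $S_x\subseteq\{0,\dots,x\}$; we put $S_0=\emptyset$. For $e\in S_x$, the program $F(e)$ will output $0$ at $x$ without computing $\varphi_e(x)$.

Some stages become *tests*, and each test has a *rank*. At stage $x$, a test $y<x$ of the current phase is *answered* if $P_d(u[y])$ converges to $0$ within $x$ steps. The *guards* of an answered test $y$ are those $e\in S_y$ for which $\varphi_e(y)$ does not converge within $x$ steps. The greatest of them is *blocked* by $y$ at this stage. Stage $x=\langle q,z\rangle$ acts according to the first case that applies.

- If some answered test $y$ has no guards, the phase ends. The next one starts with $u[x]$, the entry at $y$ being changed to $1+\max\{\varphi_e(y):e\in S_y\}$. Stage $x$ is repeated in the new phase.
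- If all tests of rank $q$ in this phase are answered, then $x$ becomes a test of rank $q$, and $S_x$ consists of the unblocked $e\le q$.
- Otherwise $S_x$ consists of the unblocked $e\le x$.

If there are infinitely many phases, let $f_d$ be the union of their starting sequences. It is recursive, and each phase yields a wrong prediction of $P_d$.

Otherwise let $f_d$ be the function $u$ of the last phase. Every test $y$ of this phase which is ever answered has some $e\in S_y$ with $\varphi_e(y)\uparrow$. Let $\gamma(y)$ be the greatest one. From some stage on $\gamma(y)$ is always blocked, so it lies in only finitely many sets $S_x$. Hence $\gamma$ is finite-to-one.

A test $y$ of rank $q$ has $\gamma(y)\le q$ if it is answered. So there are only finitely many tests of rank $q$, and the last one is never answered. As this holds for every $q$, the predictor $P_d$ fails infinitely often.

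Still assuming a last phase, let $\varphi_e$ be total. A test $y$ of this phase can block $e$ only if $\gamma(y)<e$, and only until $\varphi_e(y)$ converges. So $e$ is blocked at finitely many stages. There are also only finitely many tests of rank below $e$. Therefore
$$e\in S_x\quad\text{for almost all }x.\tag{$*$}$$

On input $x$, the program $F(e)$ computes $d=\varphi_e(0)$ and the set $S_x$ of the construction for $d$. If $e\in S_x$, it outputs $0$. Otherwise it waits until $\varphi_e(x)$ converges or a phase starts with some $\sigma$ longer than $x$, and outputs $\varphi_e(x)$ or $\sigma(x)$ accordingly. If $\varphi_e=f_d$, this is correct, because $e\in S_x$ and $f_d(x)\ne0$ together imply $f_d(x)>\varphi_e(x)$.

Finally, let $h(x)$ be the maximum of $\Phi_{F(e)}(x)$ over all $e\le x$ with $\Phi_e(0)\le x$ and $\varphi_e(0)=d$. If there is a last phase, include only those $e$ which lie in $S_x$. In either case all these computations converge, so $h\in\mathcal R$. Using $(*)$ if there is a last phase, each program for $f_d$ is included for almost all $x$. ∎

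Next we turn to machines with several shots. The following lemma trades each shot for one member of a team. It applies in both the language case and the function case.

**Lemma 1.** *Let $F$ be an $n$-shot machine. Consider pairs $(L,V)$ such that $L$ has a program, $V\subseteq\mathbb N$, and $F(e)\in V$ for almost all programs $e$ for $L$. Fix one of the following conditions.*

*(a) $V$ is a singleton.*

*(b) $F(e)\le g(e)$ for almost all programs $e$ for $L$. Here $\varphi$ is a Kolmogorov numbering and $g$ is a fixed order function with $g(e)=o(e)$.*

*Then there are IIMs $M_1,\dots,M_n$, which output finite lists of numbers, such that every pair satisfying the condition has an $r$ with this property: on every text for $L$, almost all lists output by $M_r$ have more than half of their entries in $V$.*

*Proof.* For $k=0,1,\dots$ in turn, put $c=4(k+1)$, choose a number $m\ge1$, and reserve for $k$ the next $(k+1)c^{n+1}m$ programs of $t(0),t(1),\dots$. Under (a), take $m=1$. Under (b), search for an $m$ such that $g(p)<m$ for all programs $p$ so reserved. The search succeeds because $g(t(y))=o(y)$.

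A *node of depth $r$* is a tuple $\nu=(k;i_1,\dots,i_r)$ with $1\le r\le n+1$ and $i_1,\dots,i_r\le k$. When it is *started*, it receives a squad of $cb$ programs, where $b=c^{n+1-r}m$. The nodes of depth 1 are started at the outset and share out the programs reserved for $k$.

The members of a started node $\nu$ enumerate $X_{i_r}$ in step, in addition to what they have enumerated before. A member has *moved* if $F$ has issued a guess on it since $\nu$ was started. The node *fires* as soon as its squad contains $b$ disjoint *groups*, each consisting of $k+1$ members which have moved and have the same current guess. Then the following happens.

- $D_\nu$ is defined as the finite set which the members have enumerated so far.
- $\Lambda_\nu$ is defined as the list of the $b$ common guesses, one for each group.
- The members of each group are numbered $0,\dots,k$. For each $j\le k$, the child $\nu j=(k;i_1,\dots,i_r,j)$ is started, and it takes over the $b$ members numbered $j$. Members outside the groups stop.

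A node of depth $n+1$ never fires, since that would require $n+1$ guesses on one input.

Let $(L,V)$ satisfy the condition and fix a program $j$ for $L$. Call $k$ *large* if $k\ge j$ and no program reserved for $k$ is an exception of $L$. Almost all $k$ are large.

*Claim.* Let $k$ be large. Suppose that a node $(k;\dots,j)$ is started when its members have enumerated only elements of $L$, and that it never fires. Then all its members are programs for $L$, and fewer than half of them ever move.

The first assertion is clear. It follows that the last guesses on the members take at most $m$ values. Suppose that at least $cb/2=2(k+1)b$ members move. Once they have received their last guesses, sort them into groups of $k+1$ with equal guesses. At most $km\le(k+1)b$ members are left over. So there are at least $b$ groups, and the node fires. This proves the claim.

Call $\nu$ *good* if it fires with $D_\nu\subseteq L$. For large $k$ the node $(k;j)$ is good. Otherwise it would never fire, its members would be programs for $L$, and all of them would move, contrary to the claim. So there is a greatest depth $r\le n$ with infinitely many good nodes.

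For almost all good nodes $\nu$ of depth $r$, the number $k$ is large and $\nu j$ is not good. The members of $\nu j$ enumerate only elements of $L$, so $\nu j$ never fires. By the claim, they are programs for $L$, and more than half of them keep the guess they had when $\nu$ fired. Hence more than half of the entries of $\Lambda_\nu$ lie in $V$.

For each depth $r$, let $M_r$ on input $\sigma$ consider the nodes $\nu$ of that depth which have $k\le|\sigma|$, fire within $|\sigma|$ stages, and satisfy $D_\nu\subseteq\mathrm{content}(\sigma)$. It outputs $\Lambda_\nu$ for one with the greatest $k$, or a default list if there is none. For the depth $r$ found above and any text for $L$, the chosen nodes are good and their $k$ tends to infinity. The lemma follows. ∎

We also need a version for teams of the locking sequence argument of Blum and Blum [6].

**Lemma 2.** *For all IIMs $M_1,\dots,M_n$ there are IIMs $N_1,\dots,N_n$ such that for every r.e. language $L$ there are $q\le n$ and $v_1,\dots,v_q$ with the following properties.*

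1. *On every text for $L$, the outputs of $N_r$ converge to $v_r$ if $r\le q$, and tend to infinity if $r>q$.*
2. *If on each recursive text for $L$ some $M_a$ converges to a grammar for $L$, then some $v_r$ is a grammar for $L$.*

*Proof.* Call $(\sigma,a)$ *stable* if $\mathrm{content}(\sigma)\subseteq L$ and $M_a(\sigma\tau)=M_a(\sigma)$ for all $\tau$ over $L\cup\{\#\}$. Call it *plausible* for $T[s]$ if its code is at most $s$ and the same holds with $\mathrm{content}(T[s])$ in place of $L$ and with $|\tau|\le s$. If $T$ is a text for $L$, then each fixed pair is, for almost all $s$, plausible iff it is stable.

The *chain* of a set of pairs is defined greedily. Its $r$-th term $(\sigma_r,a_r)$ is the pair in the set with least code such that $\sigma_r$ extends $\sigma_{r-1}$ and $a_r\notin\{a_1,\dots,a_{r-1}\}$. Here $\sigma_0$ is empty and extensions need not be proper.

On input $T[s]$, the machine $N_r$ forms the chain of the plausible pairs. If this has fewer than $r$ terms, it outputs $s$. Otherwise it outputs a padded copy of $M_{a_r}(\sigma_r)$ which is determined by the first $r$ terms and exceeds their codes.

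Let $(\sigma_1,a_1),\dots,(\sigma_q,a_q)$ be the chain of the stable pairs. By induction, the first $q$ terms of the plausible chain converge to these. Any fixed pair is its $(q+1)$-st term for only finitely many $s$. This proves (1).

For $a\notin\{a_1,\dots,a_q\}$, no pair $(\sigma,a)$ with $\sigma$ extending $\sigma_q$ is stable. So we can build a recursive text for $L$ which extends $\sigma_q$, by alternately searching for mind changes of each such $M_a$ and appending the next datum of an enumeration of $L$. On this text only the machines $M_{a_r}$ with $r\le q$ converge, and their limits are $M_{a_r}(\sigma_r)$. This proves (2). ∎

We arrive at the second main result.

**Theorem 5.** *Let $n\ge1$.*

1. *A class of r.e. languages is Ex learnable from text by a team of $n$ machines iff some $n$-shot machine almost standardises it from generators.*
2. *A class of recursive functions is Ex learnable by a team of $n$ machines iff some $n$-shot machine almost standardises it.*

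*Proof.* (1) Let $F$ almost standardise $\mathcal L$ from generators. Apply Lemma 1(a) in the function case, with the recursive texts as targets, and replace each list by a most frequent entry. This gives $n$ IIMs such that, on each recursive text for an $L\in\mathcal L$, one of them converges to a grammar for $L$. By Lemma 2, one of $N_1,\dots,N_n$ Ex learns $L$ from all texts.

Conversely, apply Lemma 2 to a team for $\mathcal L$. Given a program $e$ for a text $T$, the machine $F$ computes the *candidates* $N_1(T[e]),\dots,N_n(T[e])$. A candidate $v$ is *accepted* if
$$\mathrm{content}(T[e])\subseteq W_v\quad\text{and}\quad W_{v,e}\subseteq\mathrm{content}(T).$$
This is an r.e. condition on $e$ and $v$. Whenever $F$ finds an accepted candidate below all its earlier guesses, it guesses that candidate. So it uses at most $n$ shots, and $F(e)$ is the least accepted candidate.

Let $L\in\mathcal L$, and let $v$ be the least grammar for $L$ among $v_1,\dots,v_q$. It depends only on $L$. Fix a recursive text $T$ for $L$. For all sufficiently large programs $e$ for $T$, the number $v$ is a candidate and is accepted. Moreover, every smaller candidate is one of $v_1,\dots,v_q$ and is not a grammar for $L$. A fixed wrong grammar is accepted for only finitely many of these $e$. Hence $F(e)=v$ for almost all programs $e$ for $T$.

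(2) Lemma 1(a) turns the standardiser into a team. For the converse, run the machine from (1) with the text $\langle0,\varphi_e(0)\rangle,\langle1,\varphi_e(1)\rangle,\dots$, and convert each guessed grammar for a graph into a program for the function. ∎

Replacing canonical programs by short ones gives the corresponding result for behaviourally correct teams.

**Theorem 6.** *Let $\varphi$ be a Kolmogorov numbering and $g$ an order function with $g(e)=o(e)$. A class $\mathcal C\subseteq\mathcal R$ is BC learnable by a team of $n$ machines iff some $n$-shot machine $g$-compresses it.*

*Proof.* Given such a machine, apply Lemma 1(b), with $V$ the set of all programs for the target. Replace each list by a program which outputs $y$ on input $x$ once more than half of the entries have done so. This yields the team.

Conversely, let $M_1,\dots,M_n$ be a team for $\mathcal C$. For a finite set $S$, let $\mathrm{am}(S)$ be a program which on input $x$ outputs the first value found among the $\varphi_v(x)$ with $v\in S$. On input $e$, put $Q_s=\{M_a(\varphi_e[s]):1\le a\le n\}$. Take the greatest $s\le e$, if any, such that $\mathrm{am}(S)\le g(e)$ for all $S\subseteq Q_s$.

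Start with $S=Q_s$ and guess $\mathrm{am}(S)$. Whenever a member of $S$ is seen to contradict $\varphi_e$, delete it, and guess $\mathrm{am}(S)$ again if $S$ is still nonempty. This takes at most $n$ shots.

Along the programs for $f\in\mathcal C$, the number $s$ tends to infinity. So for almost all of them $Q_s$ contains a program for $f$. The final $S$ then contains this program and none that contradicts $f$. Hence the last guess computes $f$. ∎

We now return to the standardisers of [15], which receive grammars and have no exceptions. Lemma 1(a) in the language case gives the following result, whose case $n=1$ is [15, Theorem 14].

**Corollary 1.** *Every $n$-shot standardisable class of r.e. languages is Ex learnable by a team of $n$ machines.*

The team cannot be made smaller. The example extends [15, Example 4], which is the case $n=2$.

**Example 2.** *For each $n\ge2$ there is an $n$-shot standardisable r.e. class which is not BC learnable by a team of $n-1$ machines.*

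Let $C$ denote plain Kolmogorov complexity. The set $J=\{x\ge1:C(x)\ge\lfloor\log x\rfloor\}$ is infinite and co-r.e. So the sets $\mathbb N\setminus(D\cap J)$ with $|D|<n$ form an r.e. class.

Suppose that $W_e=\mathbb N\setminus D$ with $\emptyset\ne D\subseteq J$ and $|D|<n$, and put $\ell=\lfloor\log\max D\rfloor$. One can compute $\max D$ from $e$, $\ell$ and $|D|$, by enumerating $W_e$ until just $|D|$ numbers below $2^{\ell+1}$ are missing. Thus $\ell\le2\log(e+1)+2\log(\ell+1)+O(1)$, which gives a recursive bound $b(e)$ on $\max D$. The standardiser waits until fewer than $n$ numbers up to $b(e)$ are missing from $W_e$. It then guesses a canonical grammar for the complement of the missing set, and revises this whenever the missing set shrinks.

Now let the class be divided into BC learnable parts. Each language $L$ has a *tell-tale* in its part, that is, a finite $E\subseteq L$ such that no $L'$ in this part satisfies $E\subseteq L'\subset L$ (see Angluin [2], Baliga et al. [3]). Put $L_0=\mathbb N$. Obtain $L_{r+1}$ from $L_r$ by removing an element of $J$ outside the tell-tales of $L_0,\dots,L_r$. Then $L_0,\dots,L_{n-1}$ lie in $n$ different parts.

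The next two examples concern the hypotheses of Theorems 3, 5 and 6. With two shots, shortening by an unspecified amount no longer implies learnability.

**Example 3.** *In some Gödel numbering $\psi$, a 2-shot machine shortens all of $\mathcal R$.*

The $\psi$-programs are the pairs $(i,r)$ with $r\le i$, numbered in lexicographic order. Let $\psi_{(i,i)}=\varphi_i$. For $r<i$, let $\psi_{(i,r)}(x)=\varphi_i(x)$ if, for some $j\le r$, both $\varphi_i$ and $\varphi_j$ are defined and equal on $\{0,\dots,x\}$. Otherwise it is undefined. On input $(i,r)$, guess $(r,r)$. Change to $(i,r-1)$ if some $\varphi_j$ with $j<r$ is found to agree with $\varphi_i$ on $\{0,\dots,i\}$.

Let $\psi_{(i,r)}=f\in\mathcal R$, and let $j_0$ be the least $\varphi$-program for $f$. Then $\varphi_i=f$ and $r\ge j_0$. For large $i$, the change occurs iff $r>j_0$. In both cases the last guess is a smaller $\psi$-program for $f$.

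It is also essential that the number of shots is constant, and not just recursively estimated in the sense of Freivald [12].

**Example 4.** *For every order function $b$, the class $\mathcal R$ is almost standardised with at most $b(e)$ shots on input $e$.* Always guess the least $j<b(e)$ for which $\varphi_j$ has been seen to agree with $\varphi_e$ below $e$. For almost all programs $e$ for $f$, the last guess is the least program for $f$.

Finally we consider oracles. A program cannot watch a machine which uses an oracle, so the recursion theorem is of no help here. The characterisation of Ex nevertheless holds in every Turing degree.

**Theorem 7.** *For every oracle $A$, a class $\mathcal C\subseteq\mathcal R$ is Ex$[A]$ learnable iff some partial $A$-recursive function almost standardises it.*

*Proof.* A learner $M$ gives the standardiser $F(e)=M(\varphi_e[e])$.

Conversely, let $F$ be given. If $K\le_T A$, then $\mathcal R$ is Ex$[A]$ learnable, by conjecturing the least program which computes the data seen so far. So assume $K\not\le_T A$.

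Using padding, compute a program $p(k,i,j,x)\ge k$ which enumerates $X_i$ until $x$ enters $K$, and $X_j$ from then on. For $x\in K$, let $D(i,x)$ be the part of $X_i$ enumerated before the switch. Call $(k,i,x)$ *unanimous* if the values $F(p(k,i,j,x))$ for $j\le k$ are all defined and equal. This property is r.e. in $A$.

On the data for $f$, the learner enumerates the unanimous triples with $x\in K$ and $D(i,x)\subseteq f$. It outputs the common value of one with the greatest $k$ found so far.

Let $f=\varphi_j\in\mathcal C$ have the canonical program $v$, and let $k$ exceed $j$ and all exceptions of $f$. For any triple $(k,i,x)$ found, $p(k,i,j,x)$ is a program for $f$, so the common value is $v$.

It remains to show that some triple with this $k$ is found. If $x\notin K$, then $(k,j,x)$ is unanimous, because all the programs involved compute $f$. The complement of $K$ is not r.e. in $A$, so $(k,j,x)$ is also unanimous for some $x\in K$. As $D(j,x)\subseteq f$, this triple is found. Hence the learner converges to $v$. ∎

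Adleman and Blum [1] showed that $\mathcal R$ is Ex$[A]$ learnable iff $K'\le_T A'$. So these are exactly the oracles which almost standardise all recursive functions with one shot.

## 5. Conclusions and Open Problems

We asked whether a program is more useful than the data it produces. If finitely many programs per function may be mishandled, then for standardising, shortening and accelerating it is not. One-shot standardisation is explanatory learning, one-shot optimisation is behaviourally correct learning, and each further shot of a standardiser is worth exactly one further learner. Theorem 4 marks a limit of this correspondence, since asymptotic acceleration is possible for a class which is not BC learnable.

Several questions remain open.

1. Does the equivalence of shortening and BC learning hold relative to every oracle? The proof of Theorem 1 assigns roles to programs after seeing the values of $F$, which the method of Theorem 7 does not allow.
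2. Can the numbering in Example 3 be a Kolmogorov numbering?
3. Which learning criterion, if any, corresponds to the asymptotic acceleration of Theorem 4?
4. Is there a similar characterisation of BC learning of languages from arbitrary texts?
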